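# THE BUILD-UP INTERIOR METHOD CAN NEED EVERY CONSTRAINT: LOWER BOUNDS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Key words:** linear programming, interior method, affine scaling, constraint reduction, lower bound.

**Abbreviated title:** Lower Bounds for the Build-Up Method

## Abstract

The build-up method of Dantzig and Ye solves a linear program with $m$ equations and $n$ variables using ellipsoids formed from a working set of dual constraints. In each major iteration this set starts from the $m$ smallest slacks and grows whenever a constraint blocks the trial step. They gave a heuristic reason to expect at most $2m$ members. For all $m\ge4$, $n\ge m+3$ and $T\ge1$, we construct a nondegenerate program, of length polynomial in $n$ and $T$, on which each of the first $T$ major iterations takes in all $n$ constraints.

Only one outside constraint blocks each step, so a better choice among blocking constraints cannot help. For the first major iteration the bound also covers methods that admit nearly blocking constraints, and methods that delete or reweight constraints. We require that the weights stay bounded and that the ellipsoid stay within a bounded multiple of the ellipsoid of all constraints admitted so far. The bounds and the threshold for "nearly" are arbitrary, but are fixed before the program is chosen.

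For the original method we also determine the least dimension in which the working set is unbounded. It never has more than 28 members when $m=2$, and it can contain all $n$ constraints when $m=3$.

## 1. Steps of the Build-Up Algorithm

Let $A\in R^{m\times n}$. We study the pair of programs

$$(\mathcal P)\quad \text{minimize } cx \ \text{ subject to } Ax=b,\ x\ge0,$$

$$(\mathcal D)\quad \text{maximize } yb \ \text{ subject to } u=c-yA\ge0,$$

where $y$, $c$ and $u$ are row vectors. At an interior point $y^t$ with slacks $u^t>0$, define the scaled columns and the matrix of a working set $\beta$ by

$$v_j=A_{.j}/u^t_j,\qquad M_\beta=\sum_{j\in\beta}v_jv_j^T. \tag{1.1}$$

For positive definite $M$, the *trial step*

$$\Delta(M)=\frac{b^TM^{-1}}{(b^TM^{-1}b)^{1/2}} \tag{1.2}$$

maximizes $\Delta b$ on the ellipsoid $\Delta M\Delta^T\le1$. The number $\Delta v_j$ is the fraction of slack $j$ that the step consumes. Column $j$ is *approached* if $\Delta v_j>0$, and it *blocks* if $\Delta v_j\ge1$.

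Dikin's method [5] puts every column in $\beta$. A major iteration of the method of Dantzig and Ye [3] proceeds as follows.

**(S1)** Let $\beta$ index the $m$ smallest slacks. Stop if the basis $A_\beta$ is both primal and dual feasible.

**(S2)** Let $r$ be the position of the smallest component of $A_\beta^{-1}b$. Scan from $y^t$ along $\varsigma$ times row $r$ of $A_\beta^{-1}$, and add to $\beta$ the first outside constraint met.

**(S3)** *Minor cycle.* Compute $\Delta=\Delta(M_\beta)$. If an outside column blocks, add one that maximizes $\Delta v_j$ and repeat (S3). Otherwise set $y^{t+1}=y^t+\Delta$.

The program printed in [3] has $\varsigma=1$, while $\varsigma=-1$ gives an improving direction when component $r$ is negative. We allow either sign, fixed in advance. Arithmetic is exact.

Let $h^t$ be the final size of $\beta$. Major iteration $t$ then has $h^t-m$ minor cycles.

We will use the least-squares form of (1.2). If $w=w(M)$ minimizes $wMw^T$ subject to $wb=1$, then

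$$\Delta(M)=(wMw^T)^{-1/2}\,w, \tag{1.3}$$

and for every $\bar w$ with $\bar wb=1$,

$$\bar wM\bar w^T=wMw^T+(\bar w-w)M(\bar w-w)^T. \tag{1.4}$$

## 2. Motivation for the Lower Bounds

The method is meant to save work by keeping $h^t$ small. The only bound proved in [3] is $h^t\le n$. Theorem 8 of that paper shows that among $2m+1$ constraints one can be deleted while keeping the ellipsoid feasible for all of them. Its authors offer this as heuristic evidence for a working set of size $2m$. They also suggest entering several columns at once and deleting others.

Small working sets do exist. In later terminology, a set whose ellipsoid is feasible is a *volumetric spanner* of the scaled columns. Hazan and Karnin [7] construct spanners of size $O(m)$. Bhaskara, Mahabadi and Vakilian [1] find one of size $3m$ by local search, testing columns against the entire ellipsoid. These results do not say how many columns are collected when the test is against a single step.

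Other ways of reducing the constraint set of an interior method are given by den Hertog, Roos and Terlaky [4], Tone [9], and Tits, Absil and Woessner [8]. We know of no published lower bound for the minor cycles of [3].

One might also hope for an analogue of an observation of Clarkson [2]. If relaxations of a linear program are solved exactly and all violated constraints are added each time, then $m+1$ rounds suffice. Our examples show that (S3) has no such analogue.

Sections 3 and 4 prove that, for $m\ge4$, the bound $h^t\le n$ is attained under all the assumptions of [3]. They also show that the number of minor cycles stays linear in $n$ under simultaneous entry, deletion by the criterion of Theorem 8, and bounded reweighting. Section 5 treats the original method for $m=2$ and $m=3$. Section 6 explains why the main restrictions in our statements are needed. Throughout, the starting rule is (S1), which is Rule 1 of [3].

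## 3. A Chain of Blocking Columns

Given columns $v_1,\dots,v_n$, write $M_h=\sum_{j\le h}v_jv_j^T$. We call $M$ *$K$-admissible at stage $h$* if

$$M=\sum_{j\le h}\omega_jv_jv_j^T,\qquad 0\le\omega_j\le K,\qquad M\succeq M_h/K. \tag{3.1}$$

Zero weights are allowed. Let $J_h=\{1,\dots,h\}\setminus\{1,m+1\}$. Assertions about indices greater than $n$ are void.

**Theorem 1.** Let $m\ge4$, $n\ge m+3$, $K\ge1$ and $0<\theta<1$. There are rational columns $v_1,\dots,v_n\in R^m$, with entries of $O(n^2\log(Kn/\theta))$ bits, having the following property. The first $m$ are the unit vectors, and $b=v_1=v_{m+1}$. If $m+1\le h\le n$ and $M$ is $K$-admissible at stage $h$, then $\Delta=\Delta(M)$ satisfies

(i) $\Delta v_{h+1}\ge2/\theta$;

(ii) $\Delta v_{h+2}\le\theta/2$;

(iii) $\Delta v_j\le-1$ for $j\ge h+3$;

(iv) $|\Delta v_j|\le\theta/2$ for $j\in J_h$.

We give the construction and then prove three lemmas about it. Put

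$$H=\lceil20Kn/\theta\rceil,\quad \eta=H^{-2},\quad N=\lceil(n-m-1)/2\rceil,\quad E_k=H^{10(N-k)}.$$

Note that $H\ge140$. Start from $b=e_1$, $p_{-1}=e_2$, $p_0=e_3$ and $q_0=e_m$. Writing $g_k=q_k-2\eta p_k$, define for $0\le k<N$

$$p_{k+1}=Hb-E_k(Hp_{k-1}+g_k), \tag{3.2}$$

$$q_{k+1}=(3/H)b+E_k(Hp_{k-1}-\eta g_k). \tag{3.3}$$

The columns are the first $n$ members of the list

$$e_1,\dots,e_m,\ b,\ p_1,\ q_1,\ \dots,\ p_N,\ q_N.$$

Each of the $N$ steps adds $O(N\log H)$ bits, which gives the stated length. The coordinates $4,\dots,m-1$, if there are any, are *idle*: they occur only in their own unit columns.

From (3.2) and (3.3) we obtain

$$g_{k+1}=b/H+E_k\big((1+2\eta)Hp_{k-1}+\eta g_k\big), \tag{3.4}$$

$$(1+\eta)E_k\,g_k=(H+3/H)b-p_{k+1}-q_{k+1}, \tag{3.5}$$

$$(1+\eta)HE_k\,p_{k-1}=q_{k+1}-\eta p_{k+1}-(2/H)b. \tag{3.6}$$

By the last two identities and induction, $b,p_{k-1},p_k,q_k$ form a basis for the four coordinates that are not idle. For a row vector $w$ we abbreviate $B=wb$, $P_k=wp_k$, $Q_k=wq_k$ and $G_k=wg_k$.

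The idea is as follows. The earlier least-squares points lie in a thin cone along the plane $P_{k-1}=0$, and all future columns are negative on that cone. Adding $p_{k+1}$ pushes the current point off the plane, which makes $q_{k+1}$ block. Adding $q_{k+1}$ sends the point just past the plane. Seen from there, all earlier points again lie in a thin cone. The cones are

$$C_k=\{w:\ G_k>0,\ \ 0\le B\le2HG_k,\ \ |P_k|\le4H^2G_k,\ \ |P_{k-1}|\le H^{-4}G_k\}.$$

**Lemma 1.1.** If $w\in C_k$, then $P_l\le-H^7G_k$ and $Q_l\le-H^7G_k$ for $k<l\le N$.

**Proof of Lemma 1.1.** Let $k<N$, $G=G_k$ and $E=E_k\ge H^{10}$. We have $H|P_{k-1}|\le H^{-3}G$ and $0\le B\le2HG$. Hence (3.2)–(3.4) give

$$-2EG\le P_{k+1}\le-EG/2,\qquad Q_{k+1}\le-\eta EG/2,\qquad G_{k+1}\ge\eta EG/2\ge H^8G/2.$$

This proves the claim for $l=k+1$. It also gives

$$B\le2HG_{k+1},\qquad |P_{k+1}|\le4H^2G_{k+1},\qquad |P_k|\le8H^{-6}G_{k+1}\le H^{-4}G_{k+1}.$$

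Thus $w\in C_{k+1}$ and $G_{k+1}\ge G_k$, so induction applies. Q.E.D.

**Lemma 1.2.** Let $0\le k\le N$ and $3H^{-9}/E_k\le\epsilon\le1$. Suppose that $B=1$, $P_k=Q_k=0$ and $|P_{k-1}|\le\epsilon$. Then $|P_j|\le\epsilon$ for $-1\le j\le k$, and $|Q_j|\le\epsilon$ for $0\le j\le k$.

**Proof of Lemma 1.2.** We descend from $j=k-1$ to $j=0$, knowing that $|P_{j+1}|$, $|Q_{j+1}|$ and $|P_j|$ are at most $\epsilon$. Since $E_j\ge H^{10}E_k$, we have $1/E_j\le\epsilon/(3H)$. By (3.5) and (3.6),

$$|G_j|\le(H+3)/E_j\le2\epsilon/3,\qquad |P_{j-1}|\le1/E_j\le\epsilon.$$

Finally, $|Q_j|\le|G_j|+2\eta|P_j|\le\epsilon$. Q.E.D.

**Lemma 1.3.** Let $M$ be $K$-admissible at stage $h\ge m+1$, and let $w=w(M)$. Suppose some $\bar w$ has $\bar wb=1$ and $|\bar wv_j|\le\epsilon\le1$ for $j\in J_h$. Then $|wv_j|\le H\epsilon/10$ for $j\in J_h$, and

$$\Delta(M)=\lambda w\quad\text{with}\quad (Kn)^{-1/2}\le\lambda\le K^{1/2}. \tag{3.7}$$

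**Proof of Lemma 1.3.** The two copies of $b$ contribute equally to $wMw^T$ and $\bar wM\bar w^T$. So (1.4) gives

$$(\bar w-w)M(\bar w-w)^T\le\sum_{j\in J_h}\omega_j(\bar wv_j)^2\le Kn\epsilon^2.$$

Since $v_jv_j^T\preceq M_h\preceq KM$, it follows that $|wv_j|\le(1+K\sqrt n)\epsilon\le H\epsilon/10$. Also $1/K\le wMw^T\le\bar wM\bar w^T\le Kn$, and (1.3) gives (3.7). Q.E.D.

**Proof of Theorem 1.** Let $w=w(M)$. In each case we choose a comparison point $\bar w$ with $\bar wb=1$ and zero idle coordinates. The symbols $P,Q,G$ refer to $w$.

*Case 1: $h=m+1+2k$.* Choose $\bar wp_{k-1}=\bar wp_k=\bar wq_k=0$. Lemmas 1.2 and 1.3, with $\epsilon=3H^{-9}/E_k$, give

$$|wv_j|\le H^{-8}/E_k\qquad(j\in J_h).$$

If $k<N$, the next columns are $p_{k+1}$ and $q_{k+1}$. By (3.2)–(3.4), the numbers $P_{k+1},Q_{k+1},G_{k+1}$ are within $H^{-6}$ of $H$, $3/H$ and $1/H$ respectively. Since also $|P_k|\le H^{-8}$, we have $w\in C_{k+1}$.

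*Case 2: $h=m+2+2k$.* Now $k<N$, the last column present is $p_{k+1}$, and the next is $q_{k+1}$. Choose $\bar wp_k=\bar wq_k=0$ and $\bar wp_{k-1}=1/E_k$. Then $\bar wp_{k+1}=0$ by (3.2). The two lemmas, with $\epsilon=1/E_k$, give

$$|wv_j|\le H/(10E_k)\le H^{-9}\qquad(j\in J_h).$$

Thus $(1+\eta)E_k|G_k|\le H/5$, and (3.5) yields $Q_{k+1}\ge3H/4$. It follows that $G_{k+1}\ge H/2$, and again $w\in C_{k+1}$.

In both cases $|wv_j|\le H^{-8}$ on $J_h$. If $h<n$, then $G_{k+1}\ge1/(2H)$, and the estimates above together with Lemma 1.1 give

$$wv_{h+1}\ge H/2,\qquad wv_{h+2}\le4/H,\qquad wv_j\le-H^6/2\quad(j\ge h+3).$$

Multiplying by $\lambda$ and using (3.7) proves (i)–(iv). Q.E.D.

## 4. Proof That Every Column Enters

**Assumptions.** Those of [3] are:

(A0) $b$ and $c$ are nonzero, $n>m$, and any $m$ columns of $A$ are independent.

(A1) The starting point $y^1$ is interior.

(A2) $(\mathcal P)$ is feasible.

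(A3) No feasible basic solution of $(\mathcal D)$ is degenerate.

(A4) No basic solution of $(\mathcal P)$ is degenerate.

**Theorem 2.** Let $m,n,K,\theta$ be as in Theorem 1, and let $C\ge2$ be an integer. There is a program satisfying (A0)–(A4), with entries of $O(n^2\log(Kn/\theta)+\log C)$ bits, such that:

(a) $y^1=0$, $c_j=1$ for $j\le m$, and $c_j=C$ for $j>m$.

(b) The basis $\{1,\dots,m\}$ is not optimal. From this basis and any interior point, (S2) adds column $m+1$.

(c) With $v_j=A_{.j}/c_j$, every $K$-admissible $M$ at a stage $h\ge m+1$ has a trial step satisfying

$$\Delta v_{h+1}>1/\theta,\qquad \Delta v_{h+2}<\theta,\qquad \Delta v_j<0\quad(j\ge h+3), \tag{4.1}$$

$$|\Delta v_j|<\theta\quad(j\in J_h),\qquad |\Delta v_1-\Delta v_{m+1}|<\theta. \tag{4.2}$$

We will need the perturbation argument again for $m=3$, so we state it separately. A *chain* is a list of rational columns $v_1,\dots,v_n\in R^m$, with $m\ge3$, such that:

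- the first $m$ columns are the unit vectors, and $b=v_1=v_{m+1}$;
- each $v_j$ with $j\ge m+2$ has last coordinate at most $-1$;
- some column has coordinate sum at least 2.

**Lemma 2.1.** Let $K\ge1$, $0<\theta<1$, and let $C\ge2$ be an integer. From a chain with $L$-bit entries one obtains a program satisfying (A0)–(A4), (a) and (b), with entries of $O(L+m\log n+\log(KC/\theta))$ bits. At any stage $h\ge m+1$, weights that are $K$-admissible for its columns $A_{.j}/c_j$ are $2K$-admissible for the chain. The corresponding products $\Delta v_j$ differ by less than $\theta/2$, apart from a factor $\varsigma$ when $j=m$.

**Proof of Lemma 2.1.** Replace $v_m$ by $\varsigma e_m$. This changes no matrix in (3.1). Let $\Gamma$ be the largest of $10$, $n$, $K$ and the column norms.

Suppose $b$ and each column are moved by at most $\delta<1$. The matrices $M$ and $M_h$ then move by at most $3\Gamma^3\delta$ in norm. Since $M_h\succeq I$, the assertion about weights holds when $\delta\le\Gamma^{-4}/12$. On the segment between the old and new triples $(M,b,v_j)$, the eigenvalues of $M$ lie between $\Gamma^{-O(1)}$ and $\Gamma^{O(1)}$, and $1/2\le\|b\|\le2$. By (1.2), $\Delta v_j$ changes by at most $\Gamma^{O(1)}\delta$. We can therefore fix $\delta=\theta\Gamma^{-O(1)}$ so that this change is less than $\theta/2$.

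Take a power of two $\kappa\in[\delta/(8m),\delta/(4m)]$, and reset

$$v_{m+1}=e_1+\kappa e_m,\qquad b=e_1+\kappa(e_2+\dots+e_{m-1}+v_{m+1}).$$

Choose $c$ as in (a) and put $A_{.j}=c_jv_j$. Now $b$ is a strictly positive combination of the basis $\{1,\dots,m-1,m+1\}$, which gives (A2).

The primal solution of the basis $\{1,\dots,m\}$ is $(1+\kappa,\kappa,\dots,\kappa,\varsigma\kappa^2)$. Hence $r=m$ and the scan direction is $e_m^T$. Among outside columns, this direction has positive product only with column $m+1$. If $\varsigma=-1$, the basis is primal infeasible. If $\varsigma=1$, its dual solution is $(1,\dots,1)$, which is infeasible by the third property of a chain. This proves (b).

These strict inequalities survive further changes of size $\kappa^2\Gamma^{-O(1)}$ in the entries of $b$ and the $v_j$. Conditions (A0), (A3) and (A4) hold if any $m$ of $b,v_1,\dots,v_n$ are independent and any $m+1$ of the vectors $(v_j,1)$ are independent. The product of the relevant determinants is a nonzero polynomial of degree $n^{O(m)}$ in those entries. It cannot vanish on a grid with more points per coordinate than its degree. We choose such a grid within the allowed tolerance, at a cost of $O(m\log n)$ further bits. Q.E.D.

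**Proof of Theorem 2.** Take the columns of Theorem 1 with $2K$ in place of $K$. Since $e_m^T\in C_0$ with $G_0=1$, Lemma 1.1 gives the second property of a chain. The coordinate sum of $q_1$ is at least $E_0(H-1)$, which gives the third. Now apply Lemma 2.1. Q.E.D.

**Theorem 3.** For $m\ge4$, $n\ge m+3$ and $T\ge1$, there is a program satisfying (A0)–(A4), with entries of $O(n^2(T+\log n))$ bits, on which

$$h^1=h^2=\dots=h^T=n.$$

In every blocked minor cycle of these iterations, exactly one outside column blocks.

**Proof of Theorem 3.** Apply Theorem 2 with $K=16^T$, $C=8^T$ and $\theta=1/(20T4^T)$. Keep $v_j=A_{.j}/c_j$ fixed, and put $s^t_j=1-y^tv_j=u^t_j/c_j$. We prove by induction that

$$4^{1-t}\le s_j^t\le2^{t-1}\ \text{ for all } j,\qquad |s_1^t-s_{m+1}^t|\le(t-1)\theta. \tag{4.3}$$

This is clear for $t=1$. Assume it for some $t\le T$.

The first $m$ slacks are less than $2^T$ and the others are greater. So (S1) and (S2) produce $\beta=\{1,\dots,m+1\}$.

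When $\beta=\{1,\dots,h\}$, the algorithm uses the weights $(s_j^t)^{-2}\in[1/K,K]$, which are admissible. Column $j$ blocks exactly when $\Delta v_j\ge s_j^t$. Since $\theta<s_j^t<1/\theta$, (4.1) shows that $h+1$ is the only outside column that blocks. Hence $h^t=n$.

For the final step, put $\rho_j=\Delta v_j/s_j^t$, so that $\sum_j\rho_j^2=1$. By (4.2) and (4.3), $|\rho_j|\le1/20$ for $j\in J_n$, and

$$|\rho_1-\rho_{m+1}|\le\frac{|\Delta v_1-\Delta v_{m+1}|+|s_1^t-s_{m+1}^t|}{s_1^t}\le t\theta4^{t-1}\le\frac1{20}.$$

Since $0.75^2+0.7^2>1$, every $|\rho_j|$ is at most $3/4$. The relation $s_j^{t+1}=s_j^t(1-\rho_j)$, together with (4.2), gives (4.3) for $t+1$. Q.E.D.

For these $T$ iterations the method produces exactly Dikin's iterates. With $m$ fixed, its ratio tests take $\Theta(n^2)$ operations per major iteration, whereas Dikin's step takes $O(n)$.

We now allow more freedom. A *$(K,\theta)$-variant* performs (S1) and (S2), and keeps a pool $S$ of all columns admitted so far in the major iteration. In each minor cycle it tries $\Delta(M)$ for any

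$$M=\sum_{j\in S}\omega_jv_jv_j^T\succeq M_S/K,\qquad 0\le\omega_j\le K.$$

Cycling ends when no column blocks. Otherwise the variant may admit any set of approached columns, provided that the set, if nonempty, includes one with $\Delta v_j\ge\theta$. Its choices may be random and may depend on all the data.

**Theorem 4.** On the program of Theorem 2, no $(K,\theta)$-variant can complete its first major iteration before admitting all $n$ columns. It needs at least $(n-m+1)/2$ minor cycles. It needs at least $n-m$ if it admits only columns with $\Delta v_j\ge\theta$.

**Proof of Theorem 4.** The pool starts as $\{1,\dots,m+1\}$. Suppose it is $\{1,\dots,h\}$ with $h<n$. By (4.1) the step is blocked, and the only nonempty sets that may be admitted are $\{h+1\}$ and $\{h+1,h+2\}$. The second is excluded under the stricter rule. Thus the pool remains an initial segment, and one further cycle is needed after it is complete. Q.E.D.

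Theorem 4 covers the deletion rule suggested by Theorem 8 of [3]. Whenever $|\beta|=2m+1$, this rule deletes a column with $v_j^TM_\beta^{-1}v_j<1/2$. For such a column,

$$M_\beta-v_jv_j^T\succeq M_\beta/2.$$

After $d$ deletions, therefore, $M_\beta\succeq2^{-d}M_S$. The method is thus a $(2^n,1/2)$-variant during its first $n$ cycles. It needs at least $n-m$ minor cycles on a program with entries of $O(n^3)$ bits.

The theorem also covers replacing the pool by any volumetric spanner $\beta$ of it. In that case $v_jv_j^T\preceq M_\beta$ for all $j\in S$, so $K=n$ suffices.

Finally, (S1) depends on how the columns are scaled. For $m\ge5$ we can arrange that it also picks the $m$ hyperplanes nearest in Euclidean distance. In Lemma 2.1, add $\rho e_4$ to each of the first $m$ columns, with $\rho>0$ within the tolerance, and keep the final perturbation below $\rho/(8C)$. Then multiply the idle fourth coordinate of $b$ and of every column by a large factor. This change of variables preserves all slacks, all primal solutions and all products $\Delta v_j$. It makes $\|v_i\|\ge C\|v_j\|$ whenever $i\le m<j$. The distance from $y^t$ to hyperplane $j$ is $s_j^t/\|v_j\|$, so in Theorems 3 and 4 the first $m$ hyperplanes are the nearest.

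## 5. Programs with Two or Three Equations

**Theorem 5.** For $m=3$ and every $n\ge6$, there is a program satisfying (A0)–(A4), with entries of $O(n)$ bits, on which (S1)–(S3) give $h^1=n$.

**Proof of Theorem 5.** Regard columns as polynomials of degree at most two in $s$, and row vectors as linear functionals. Let $\delta_a$ denote evaluation at $a$. Put $b=1$ and

$$\phi_k=(3k+3-s)(s-3k+1),\qquad \psi_k=(3k+3-s)(s-3k+2).$$

The first four columns are $1,\ H^2\phi_0,\ H\psi_0,\ 1$. They are followed by $H^{2k+2}\phi_k,\ H^{2k+1}\psi_k$ for $k=1,2,\dots$, until there are $n$ columns. Here $H$ is a large integer independent of $n$, and all implied constants are absolute.

Let $w=w(M_h)$. There are two kinds of stage.

*Case 1: $h=4+2k$.* Put $W=H^{2k}$ and $\bar w=\delta_{3k+3}$. Then $\bar w$ annihilates $\phi_k$ and $\psi_k$, while $\bar w\phi_{k+1}=3$ and $\bar w\psi_{k+1}=6$.

*Case 2: $h=5+2k$.* Put $W=H^{2k+1}$ and $\bar w=(\delta_{3k-1}+7\delta_{3k+3})/8$. Then $\bar w$ annihilates $\phi_k$ and $\phi_{k+1}$, while $\bar w\psi_{k+1}=7/2$.

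In each case the two annihilated polynomials have multipliers at least $HW$. The other columns present have multipliers at most $W$, and these decrease geometrically with the index. Since $\bar w\phi_{k-i}$ and $\bar w\psi_{k-i}$ are $O(1+i^2)$,

$$wM_hw^T\le\bar wM_h\bar w^T=O(W^2). \tag{5.1}$$

Hence $w$ is $O(1/H)$ on the two annihilated polynomials. Together with $1$ they form a basis, which does not depend on $k$ when written in the variable $s-3k$. Therefore $w-\bar w$ is $O(i^2/H)$ on $\phi_{k+i}$ and $\psi_{k+i}$ for $i\ge1$.

For $i\ge2$, both of these polynomials are at most $-i^2$ on $s\le3k+3$. So $w$ is negative on them once $H$ is large. For $i=1$ we use (1.3) and (5.1). In Case 1, $\Delta v_{h+1}=\Omega(H^4)$ and $\Delta v_{h+1}\ge2\Delta v_{h+2}$. In Case 2, $\Delta v_{h+1}=\Omega(H^2)$. Thus for one fixed $H$ and every $h$ with $4\le h<n$,

$$\Delta v_{h+1}\ge2,\qquad \Delta v_{h+1}\ge\Delta v_j+1\quad(j>h+1). \tag{5.2}$$

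Take the first three columns as the coordinate basis. The entries then have $O(n)$ bits. The last coordinate functional is $(\delta_{-1}-\delta_3)/(4H)$. It is at most $-H^2/4$ on each column after the fourth, because for $k\ge1$ both $\phi_k$ and $\psi_k$ have integer coefficients and increase on $[-1,3]$. The coordinate sum functional tends to $\delta_3$ as $H\to\infty$, so it exceeds 2 on $H^4\phi_1$ for large $H$.

The columns therefore form a chain. Apply Lemma 2.1 with $K=1$, $C=2$ and $\theta=1/2$. By (5.2), all columns enter in order. Q.E.D.

**Theorem 6.** If $m=2$ and (A0)–(A4) hold, then (S1)–(S3) give $h^t\le28$ for every $t$.

**Proof of Theorem 6.** Parametrize the line $wb=1$ affinely by $z\in R$. Put $\ell_j(z)=w(z)v_j$ and $F=\max_j\ell_j$. By (A2), a nonnegative combination of the $\ell_j$ is identically 1. So the piecewise linear convex function $F$ attains a minimum $F_*>0$, which we place at $z=0$.

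At the $i$th blocked cycle, write

$$\sum_{j\in\beta}\ell_j(z)^2=R_i+D_i(z-z_i)^2,\qquad R_i>0,\ D_i>0.$$

Blocking means $\ell_j(z_i)\ge\sqrt{R_i}$, and members of $\beta$ have $\ell_j(z_i)\le\sqrt{R_i}$. Hence the entering line supports $F$ at $z_i$. If its slope is $a_i$ and $F_i=F(z_i)$, then $F_i^2\ge R_i$ and

$$D_{i+1}=D_i+a_i^2,\qquad z_{i+1}=z_i-\frac{a_iF_i}{D_{i+1}},\qquad R_{i+1}=R_i+\frac{D_i}{D_{i+1}}F_i^2. \tag{5.3}$$

If $a_i=0$, the next cycle is unblocked. If $a_i>0$, then $z_i\ge0$ and $F_i-a_iz_i\le F_*$. In that case $z_{i+1}<z_i$ and

$$D_{i+1}z_{i+1}=D_iz_i-a_i(F_i-a_iz_i)\ge-a_iF_*.$$

Negative slopes are symmetric. Thus $|z_{i+1}|<\max(|z_i|,F_*/\sqrt{D_{i+1}})$ whenever $a_i\ne0$. By induction,

$$|z_l|<\max(|z_i|,\ F_*/|a_i|)\quad\text{for blocked cycles } l>i. \tag{5.4}$$

Suppose thirteen cycles have positive slope. By the Erdős–Szekeres theorem [6], their points $z_i$ contain a strictly decreasing subsequence of length four or a nondecreasing one of length five. Denote its indices by $i_1<i_2<\cdots$.

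In the first case, the slopes and the values $F_i$ are nonincreasing along the subsequence. So $D_i/D_{i+1}$ is at least $1/2$ for $i=i_2$ and at least $2/3$ for $i=i_3$. Then (5.3) gives $R_{i_4}\ge(7/6)F_{i_4}^2$, a contradiction.

In the second case, (5.4) with $i=i_4$ and $l=i_5$ gives $a_{i_4}z_{i_4}<F_*$, and hence $F_{i_4}<2F_*$. However, the line entered at cycle $i_p$ is at least $F_{i_p}$ at each later point of the subsequence. So

$$F_{i_q}^2\ge R_{i_q}\ge\sum_{p<q}F_{i_p}^2,$$

which gives $F_{i_4}^2\ge4F_*^2$, again a contradiction.

There are therefore at most $12+12+1$ blocked cycles. Three columns precede them, so $h^t\le28$. Q.E.D.

We have not tried to optimize the constant. In Theorem 5 two columns sometimes block together, and we leave open whether some other choice among blocking columns gives a bound when $m=3$.

## 6. When the Number of Minor Cycles Is Small

In Theorem 1 the column $q_{k+1}$ is approached slightly, one cycle before it blocks. The amount can be made as small as we please. The next theorem shows that some such advance approach must occur in every long example.

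**Theorem 7.** Let $X_1$ be positive definite, and let $X_{k+1}=X_k+v_kv_k^T$ for $k=1,\dots,N$. Suppose that $\Delta(X_k)v_k>0$ for every $k$, and that $\Delta(X_k)v_l\le0$ whenever $l>k$. Then $v_1,\dots,v_N$ are linearly independent.

**Proof of Theorem 7.** Let $\Lambda$ be the lower triangular matrix with $\Lambda_{lk}=b^TX_k^{-1}v_l$ for $l\ge k$. Its diagonal is positive and its other entries are nonpositive. Hence $\Lambda^{-1}$ has nonnegative entries.

For $\xi\in R^N$, put $r_k=\sum_{l\ge k}\xi_lv_l$ and $\gamma=\Lambda^T\xi$, so that $\gamma_k=b^TX_k^{-1}r_k$. Set $r_{N+1}=0$ and $\gamma_{N+1}=0$, and write

$$\sigma_k=v_k^TX_k^{-1}v_k,\qquad \tau_k=v_k^TX_k^{-1}r_{k+1}/(1+\sigma_k).$$

The rank-one update formula gives

$$\gamma_k-\gamma_{k+1}=\Lambda_{kk}(\xi_k+\tau_k),$$

$$r_k^TX_k^{-1}r_k-r_{k+1}^TX_{k+1}^{-1}r_{k+1}+\xi_k^2=(1+\sigma_k)(\xi_k+\tau_k)^2.$$

Summing over $k$, we obtain

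$$r_1^TX_1^{-1}r_1=\sum_{k=1}^N\frac{1+\sigma_k}{\Lambda_{kk}^2}(\gamma_k-\gamma_{k+1})^2-\|\Lambda^{-T}\gamma\|^2.$$

Write the right side as $\gamma^TZ\gamma$ with $Z$ symmetric. Then $Z$ is positive semidefinite, its off-diagonal entries are nonpositive, and $Z_{k,k+1}<0$.

Suppose $r_1=0$. Then $\gamma_1=0$ and $\gamma^TZ\gamma=0$. Taking absolute values of the components cannot increase this form, so $Z|\gamma|=0$. Row $k$ of this equation shows that $\gamma_k=0$ implies $\gamma_{k+1}=0$. Hence $\gamma=0$ and $\xi=0$. Q.E.D.

Consequently $h^t\le2m+1$ if no column that enters in (S3) was approached in an earlier minor cycle of that iteration. In particular, for $n>2m+1$ the bound $\theta/2$ in Theorem 1(ii) cannot be replaced by zero.

Two standard arguments account for our other restrictions.

*Length of the data and the starting basis.* We use the determinant potential, as in [1]. A blocking column has $v^TM^{-1}v\ge(\Delta v)^2\ge1$, so adding it at least doubles $\det M$. Let $V_0$ be the absolute determinant of the scaled starting basis, and $V$ the largest absolute determinant of any $m$ scaled columns. The Cauchy–Binet formula gives

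$$2^{h^t-m-1}\le\binom{h^t}{m}(V/V_0)^2.$$

For fixed $m$ and scaled columns with $L$-bit entries, this implies $h^t=O(L)$. The $O(n)$ bits of Theorem 5 are therefore optimal in order. The same inequality gives $h^t=O(m)$ if (S1) is replaced by the choice of a basis with $V_0=V$.

*Restriction on the weights.* With unrestricted weights, Clarkson's argument [2] applies. Let $M_0$ be the matrix of the starting basis. Given the pool $S$, let $d$ maximize $db-\frac12dM_0d^T$ subject to $dv_j\le1/2$ for $j\in S$, and let $\mu_j\ge0$ be the multipliers. Then $db>0$, and the optimality conditions show that $d$ is the trial step of

$$\Big(M_0+\sum_{j\in S}2\mu_jv_jv_j^T\Big)\Big/(db).$$

Admit every column with $dv_j>1/2$. The unique maximizer subject to all $n$ constraints is already the maximizer subject to some $m$ of them. If $d$ satisfies those $m$, it equals that maximizer and is unblocked. So each blocked cycle admits one of them, and at most $m+1$ cycles occur. Theorem 4 would thus be false without a restriction on the weights.
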